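# The price of selection: correspondence recovery for unlabeled linear regression without matched rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W$, where $\mathbf B^*$ is unknown and an unknown selection matrix $\mathbf\Pi^*$ picks $s$ distinct rows, possibly with repetitions, from an $N\times p$ Gaussian design. At constant signal-to-noise ratio, existing efficient estimators for selection matrices need most rows to be matched in advance. We remove this requirement and let the selection depend arbitrarily on $\mathbf X$. When the stable rank of $\mathbf B^*$ is proportional to $p$, we match all but $O(\log N)$ of the selected rows in time $N^{O(\Lambda)}$, where

$$\Lambda=\log\frac{2N}{s}+\frac{\log N}{\log p}.$$

Recovery is exact once $s^3\gtrsim N^2p\log N$. We also prove a low-degree lower bound governed by the same $\Lambda$: sums of functions of $c\Lambda$ rows of $\mathbf Y$, and polynomials of degree $c\Lambda^2$, cannot even detect that $\mathbf Y$ depends on $\mathbf X$. The second term of $\Lambda$ is caused by selection bias. Deleting $O(N^{11/12})$ suitably chosen rows is enough to create it.

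## 1 INTRODUCTION

A linkage attack compares a sensitive database with a public one in order to identify the people in it. The sensitive database usually covers only part of the public one, and its members are rarely a random sample. The order of its records may say nothing about who they are.

Zhang and Li [2023] model this task by

$$\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W,\tag{1}$$

where $\mathbf\Pi^*$ is a selection matrix, that is, a binary matrix with a single one in each row. Their greedy estimator substitutes $\mathbf X^\top\mathbf Y$ for $\mathbf B^*$, which works because most rows are assumed to be in the right place already. We ask what recovery costs when no row is in the right place and the selection is arbitrary.

**Related work.** The multiple observation model was analyzed by Zhang et al. [2022], and Slawski et al. [2020] treated selection matrices with few mismatches. For permutations with no matched rows, Niu et al. [2026] gave a polynomial-time algorithm based on tree counts. It applies when $p\ge\mathrm{polylog}\,N$, $\mathbf B^*$ is a multiple of a random orthogonal matrix, and the *signal-to-noise ratio* (SNR) exceeds about $1.39$. Wang and Hu [2026] found statistical thresholds for the permutation problem. Li [2025] showed that bounded-degree polynomials fail if the SNR vanishes or there are $o(p)$ responses.

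Graph matching is a close relative. Ding and Li [2022] match Wigner matrices at any constant correlation, and Li [2024] tolerates corruption of a small principal submatrix. Bogdanov et al. [2024] prove low-degree hardness for a random induced subgraph. These models have independent edge weights. Our Gram matrices have rank $p$, which may be far below $N$, and this is what makes selection bias costly.

Our contributions are the following.

- We give an estimator for **every selection matrix**, including one chosen after seeing $\mathbf X$. It needs no matched rows and works at any constant SNR. Its time is polynomial when $s\gtrsim N$ and $p\ge N^{\Omega(1)}$, and is always at most quasi-polynomial. To our knowledge, no earlier polynomial-time estimator handles selection matrices without matched rows at constant SNR.
- We prove a low-degree lower bound for **both terms of the exponent**, valid for all $s\le N-13N^{11/12}$. For polylogarithmic $p$ and large constant SNR, permutations can be recovered in polynomial time. After a vanishing fraction of the rows is deleted, all polynomials of degree $c(\log N/\log\log N)^2$ fail.

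**Notations.** The letters $c,C$ denote positive constants that depend only on the fixed parameters $c_0$ or $\rho$ below, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\mathsf{srank}(\mathbf B)=\|\mathbf B\|_{\rm F}^2/\|\mathbf B\|_{\rm OP}^2$ and $\mathsf{SNR}=\|\mathbf B^*\|_{\rm F}^2/(m\sigma^2)$. The monic Hermite polynomial of degree $D$ is $\mathrm{He}_D$. The Ornstein–Uhlenbeck operator $\mathsf T_\tau$ multiplies Hermite polynomials of degree $d$ by $\tau^d$. Throughout, $N$ is large, and "w.h.p." means with probability $1-o(1)$.

## 2 PROBLEM SETTING

In (1), $\mathbf X\in\mathbb R^{N\times p}$ has i.i.d. standard normal entries and rows $x_j$. The signal $\mathbf B^*\in\mathbb R^{p\times m}$ is deterministic and unknown. The matrix $\mathbf\Pi^*$ encodes a map $\pi^*:[n]\to[N]$, which may be any randomized function of $(\mathbf X,\mathbf B^*)$. The noise $\mathbf W$ has i.i.d. $\mathsf N(0,\sigma^2)$ entries and is independent of $(\mathbf X,\pi^*)$. Put

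$$S=\pi^*([n]),\qquad s=|S|,\qquad q=s/N,\qquad \Lambda=\log\frac2q+\frac{\log N}{\log p}.$$

For an arbitrary fixed $c_0>0$, we assume

$$\mathsf{srank}(\mathbf B^*)\ge c_0p,\qquad \mathsf{SNR}\ge c_0,\qquad p\ge\log^{20}N,\qquad n\le N^{1/c_0}.\tag{A}$$

The estimator knows only $\mathbf X$, $\mathbf Y$ and $c_0$.

**Table 1:** Efficient estimators at constant SNR.

| | Correspondence | Matched rows needed | Signal | Time |
|---|---|---|---|---|
| Zhang and Li [2023] | selection | $(1-c)N$ | $\mathsf{srank}\gg\log^4N$ | polynomial |
| Niu et al. [2026] | permutation | none | orthogonal, SNR above $\approx1.39$ | polynomial |
| This paper | selection depending on $\mathbf X$ | none | $\mathsf{srank}\gtrsim p$ | $N^{O(\Lambda)}$ |

### 2.1 LOW-DEGREE LOWER BOUND

We state the lower bound first, as a benchmark. A statistic $f(\mathbf X,\mathbf Y)$ has *row degree* at most $v$ if it is a sum of terms that each involve at most $v$ rows of $\mathbf Y$. It has *degree* at most $d$ if it is a polynomial of degree at most $d$ in $\mathbf Y$. In both cases its dependence on $\mathbf X$ is unrestricted.

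**Theorem 1.** *Fix $\rho\in(0,1)$. Let $p\ge\log N$, $n=s\le N-13N^{11/12}$ and $\Lambda\ge C$. There is a joint law of $(\mathbf X,\pi^*)$, with $\pi^*$ injective and $\mathbf X$ within total variation distance $o(1)$ of a standard Gaussian matrix, for which the following holds.*

*Let $\mathbf B^*$ be $\rho$ times an independent Haar orthogonal matrix, and let $\sigma^2=1-\rho^2$. Let $\mathbb P$ be the law of $(\mathbf X,\mathbf Y)$ and $\mathbb Q$ the product of its two marginals. If $f\in L^2(\mathbb Q)$ has row degree at most $c\Lambda$, or degree at most $c\Lambda^2$, then*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le e^{-c\Lambda}\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

The proof is in Section 5. Up to an event of probability $o(1)$, this law is an instance of our model. When $s\ge Cp$ and $p\ge C\log N$, an exact estimator $\widehat{\mathbf\Pi}$ also distinguishes $\mathbb P$ from $\mathbb Q$. Indeed, the projection of $\mathbf Y$ on the column space of $\widehat{\mathbf\Pi}\mathbf X$ has squared norm $\gtrsim sp$ under $\mathbb P$. Under $\mathbb Q$, a union bound makes it $O(p^2+s\log N)$.

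Comparing all $v$-tuples of rows takes time $N^{\Theta(v)}$, so Theorem 1 points to a cost of $N^{\Omega(\Lambda)}$. Like every low-degree bound [Hopkins, 2018], it concerns a class of statistics and does not rule out all algorithms.

### 2.2 PREPROCESSING AND GAUSSIAN ESTIMATES

**Padding.** We append $p$ independent Gaussian columns to $\mathbf X$, which appends zero rows to $\mathbf B^*$. Until Section 5, $p$ denotes the doubled dimension, so that $\mathrm{rank}(\mathbf B^*)\le p/2$. This changes $c_0$ and $\Lambda$ only by constant factors.

Our estimators are invariant to the scale of $\mathbf Y$, so we take $\|\mathbf B^*\|_{\rm F}^2=p$ in the analysis. Put $\mathbf\Sigma=\mathbf B^{*\top}\mathbf B^*+\sigma^2\mathbf I$, $\omega=\|\mathbf\Sigma\|_{\rm F}$ and $\kappa=\sqrt p/\omega$. Since $m\ge\mathsf{srank}(\mathbf B^*)$, assumption (A) gives

$$\|\mathbf B^*\|_{\rm OP}\lesssim1,\qquad \sigma\lesssim1,\qquad m\sigma^2\lesssim p,\qquad \kappa_0\le\kappa\le2^{-1/2},$$

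where $\kappa_0>0$ depends only on $c_0$.

**Merging.** Let $Y_i$ be the rows of $\mathbf Y$. Apply the Hanson–Wright inequality to all pairs of rows of $\mathbf X$, and then bound the noise terms conditionally on $(\mathbf X,\pi^*)$. W.h.p., uniformly in $i\ne i'$ and $j$,

$$\begin{gathered}\|Y_i\|_2^2\asymp p,\qquad Y_i^\top Y_{i'}=p\,1\{\pi^*(i)=\pi^*(i')\}+o(p),\\ x_j^\top\mathbf B^*Y_i=p\,1\{j=\pi^*(i)\}+o(p).\end{gathered}\tag{2}$$

Thresholding cosines at a small constant therefore groups the rows of $\mathbf Y$ by their source and reveals $s$. We keep the first row of each group.

In the analysis we label each kept row by its source $k\in S$ and write it as $y_k=\mathbf B^{*\top}x_k+w_k$. The estimators never use these labels. For $k\notin S$, define $y_k$ using fresh noise. The *records* $(x_k,w_k)$, $k\in[N]$, are then i.i.d.

**Near independence.** Set

$$t=\lceil\log^3N\rceil,\qquad \eta=\sqrt{t/p},\qquad g_{kj}=x_k^\top x_j/\sqrt p,\qquad h_{kj}=y_k^\top y_j/\omega.$$

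By Hanson–Wright, with probability $1-CN^2e^{-ct}$, all $j,j'$ satisfy

$$\Big|\frac{x_j^\top x_{j'}}p-\delta_{jj'}\Big|,\quad\Big|\frac{y_j^\top\mathbf\Sigma y_{j'}}{\omega^2}-\delta_{jj'}\Big|,\quad\Big|\frac{x_j^\top\mathbf B^*y_{j'}}{\omega\sqrt p}-\kappa\delta_{jj'}\Big|\ \le\ \eta.\tag{3}$$

Whenever we condition on some records, we assume that they satisfy (3). Given the records in a set $J\not\ni k$, the vector $(g_{kj},h_{kj})_{j\in J}$ is centered Gaussian. By (3), its covariance is entrywise within $\eta$ of that of independent standard pairs with correlation $\kappa$.

**Lemma 2.** *Let $\xi\sim\mathsf N(\mu,\mathbf I+\mathbf V)$, where $\|\mu\|_2^2+\|\mathbf V\|_{\rm F}\le\tau^2/4$ and $0<\tau\le1$. Suppose that, under the standard Gaussian measure, $f$ is orthogonal to all polynomials of degree less than $r$, where $r\ge0$. Then $|\mathbb Ef(\xi)|\le2\tau^r\|f\|_{L^2}$.*

*Proof.* Put $\mu'=\mu/\tau$ and $\mathbf V'=\mathbf V/\tau^2$. Let $\varphi$ be the density of $\mathsf N(\mu',\mathbf I+\mathbf V')$ relative to the standard Gaussian. Then $\mathbb Ef(\xi)=\langle\mathsf T_\tau f,\varphi\rangle$, and

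$$\|\varphi\|_{L^2}^2=\det(\mathbf I-\mathbf V'^2)^{-1/2}\exp\big(\mu'^\top(\mathbf I-\mathbf V')^{-1}\mu'\big)\le4.$$

Apply Cauchy–Schwarz. ∎

## 3 ORACLE CASE ESTIMATOR

We begin with an oracle that supplies many guesses, at least one of which is right. A *seed list* is a sequence $\ell=((k_b,j_b))_{b\le d}$ with distinct $k_b$. It proposes to match $y_{k_b}$ with $x_{j_b}$, and it is *correct* if $j_b=k_b$ for all $b$. Define

$$Q_\ell(k,j)=\frac1d\sum_{b\le d}\mathrm{sgn}(y_k^\top y_{k_b})\,\mathrm{sgn}(x_j^\top x_{j_b}),\qquad\alpha=\frac{\kappa_0}4,\qquad T=\lceil24\alpha^{-2}\log N\rceil.$$

> **Algorithm 1** Greedy estimator from unverified seeds.
>
> **Input:** the preprocessed data and a family $\mathcal L$ of seed lists of length $T$.
>
> 1. Choose $\ell\in\mathcal L$ maximizing the number of kept rows $k$ with $\max_jQ_\ell(k,j)\ge\alpha$.
> 2. Output $\widetilde\pi(k)=\mathrm{argmax}_j\,Q_\ell(k,j)$ for each kept row.

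**Theorem 3.** *Under (A), the following holds w.h.p. For every family $\mathcal L$ containing a correct list, Algorithm 1 errs on at most $7T$ kept rows.*

### 3.1 PROOF

Fix a list of length $d\le t$ and an index $k$ that does not appear in it. Conditionally on all other records,

$$\begin{aligned}\Pr\big(Q_\ell(k,j)\ge\alpha\big)&\le2e^{-\alpha^2d/4}&&\text{for }j\ne k,\\ \Pr\big(Q_\ell(k,k)<\alpha\big)&\le2e^{-\alpha^2d/4}&&\text{for correct }\ell.\end{aligned}\tag{4}$$

To see this, first take the Gaussian pairs to be exactly independent with correlation $\kappa$. The two scores have means $0$ and $\frac2\pi\arcsin\kappa\ge2\alpha$, so Hoeffding's inequality gives $e^{-\alpha^2d/2}$. Now whiten each pair and apply Lemma 2 with $r=0$ and $\tau=1$. This is allowed because $\kappa\le2^{-1/2}$ and $d\eta=o(1)$.

Take $d=T$, so that both bounds in (4) are at most $2N^{-6}$. Suppose that, for some list, $5T$ indices $k$ each have a witness $j(k)\ne k$ with $Q_\ell(k,j(k))\ge\alpha$. At least $3T$ of them do not appear in the list. The graph with edges $\{k,j(k)\}$ has at most one cycle per component, so it is 3-colorable. We can therefore choose $T$ of these indices whose witnesses all lie outside the chosen set.

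Given the other records, these $T$ events are independent. A union bound over lists, indices and witnesses gives probability at most $N^{4T}(2N^{-6})^T=o(1)$. In the same way, w.h.p. no correct list has $2T$ indices with $Q_\ell(k,k)<\alpha$.

The chosen list thus has at least $s-2T$ rows whose best score reaches $\alpha$. At most $5T$ of those rows are matched wrongly. ∎

## 4 NON-ORACLE CASE ESTIMATOR

Trying all lists of length $T$, as in Arora et al. [2002], costs $N^{O(\log N)}$. We instead enumerate short lists, as Ding and Li [2022] do, and use a convex program to turn a correct short list into a distribution with substantial mass on correct pairs.

The program fits the near-neighbor graph of $\mathbf Y$ with a kernel matrix of $\mathbf X$. A biased selection can forge the low-degree moments of the data, so we use a kernel with no low-degree part. Set

$$D=\Big\lceil\frac{32\log N}{\log p}\Big\rceil,\quad a=\kappa_0^2,\quad\beta=\frac a{400},\quad\lambda^2=C_1\Lambda,\quad\theta=e^{-\lambda^2},\quad K=\lceil C_2\Lambda\rceil,$$

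and

$$\psi(u)=\sqrt{1-\beta}\;\beta^{D/2}\,\frac{\mathrm{He}_D(x)}{\sqrt{D!}}\,e^{-\beta x^2/2},\qquad x=\frac u{\sqrt{1-\beta}}.$$

We choose $C_1$ large, and then $C_2$ large in terms of $C_1$. Finally we choose $c_1$ so small that $\Lambda\le c_1\log N$ implies

$$\max\{2^K,\ 1/\theta,\ 1/q\}\le N^{0.01}.\tag{5}$$

> **Algorithm 2** Estimator for an arbitrary selection matrix.
>
> **Input:** $\mathbf X$ and $\mathbf Y$.
>
> 1. Pad and merge as in Section 2.2. If $s<T$, output any map. If $\Lambda>c_1\log N$, let $\mathcal L$ contain all seed lists of length $T$ and go to step 4.
> 2. Split $[N]=L\cup R$ by fair coins. Put $G_{jj'}=\psi(g_{jj'})$ for $(j,j')\in L\times R$, and $G_{jj'}=0$ otherwise.
> 3. Do the following for each seed list $\ell$ of length $K$ and each of the at most $s^2+1$ threshold matrices $\mathbf H=(1\{y_k^\top y_{k'}>\vartheta\})_{k,k'\in S}$.
>    - Call $(k,j)\in S\times[N]$ a *candidate* if $k\notin\{k_b\}$, $j\notin\{j_b\}$ and $Q_\ell(k,j)\ge\alpha$.
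>    - For $\mathbf M$ indexed by candidates, put $\Gamma(\mathbf M)_{kk'}=\sum_{j,j'}M_{(k,j),(k',j')}G_{jj'}$. Solve, to additive error $1$,
> $$\min\|\Gamma(\mathbf M)-\theta\mathbf H\|_{\rm F}^2\quad\text{subject to}\quad\mathbf M\succeq0,\ \ M_{ee}\le1\ \ \forall e,\ \ \mathrm{tr}\,\mathbf M\le s.$$
>    - If $\mathbf M\ne0$, draw $\lceil N(4/\theta^2)^T\rceil$ sequences of $T$ independent candidates, choosing $e$ with probability $M_{ee}/\mathrm{tr}\,\mathbf M$. Add those that are seed lists to $\mathcal L$.
> 4. Run Algorithm 1 to obtain $\widetilde\pi$, and extend it to the merged groups.
> 5. Regress the kept rows $y_k$ on $x_{\widetilde\pi(k)}$ by least squares to obtain $\widehat{\mathbf B}$. Put $\widehat\pi(i)=\mathrm{argmax}_j\,x_j^\top\widehat{\mathbf B}Y_i$.
>
> **Output:** $\widetilde\pi$ and $\widehat\pi$.

The last step is the oracle greedy rule of Zhang and Li [2023], applied with $\widehat{\mathbf B}$.

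### 4.1 MAIN RESULTS FOR NON-ORACLE ESTIMATOR

**Theorem 4.** *Assume (A). For every selection rule, the following hold w.h.p.*

1. *Algorithm 2 uses at most $N^{C\Lambda}\,\mathrm{poly}(p,m)$ real operations.*
2. *The map $\widetilde\pi$ is correct on all copies of all but $C\log N$ of the $s$ selected rows.*
3. *If $s^3\ge CN^2p\log N$, then $\widehat\pi=\pi^*$.*

**Remark 5.** Fix $\varepsilon>0$ and suppose $s\ge\varepsilon N$ and $N^\varepsilon\le p\le c\varepsilon^3N/\log N$. Then the whole selection matrix is recovered exactly in polynomial time, at any constant SNR.

**Comparison with prior work.** Relative to Zhang and Li [2023], Theorem 4 needs no matched rows but asks for a larger stable rank. The bound of Li [2025] suggests that polynomial time without matched rows requires this. Relative to Niu et al. [2026], it covers selection matrices, non-orthogonal signals and every constant SNR. Their algorithm is faster for permutations when $p=N^{o(1)}$. Theorem 1 is evidence that this speed cannot extend to selection matrices.

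### 4.2 PROOF

Item 1 follows by counting the iterations, since each convex program is solvable in polynomial time. If $\Lambda>c_1\log N$, item 2 follows directly from Theorem 3. In Stages I–III we therefore assume (5).

Stages I and II concern all $N$ records and depend on the selection only through the number $s$. Their failure probabilities are $N^{-\omega(1)}$, so they hold for all $s$ at once. This is why the selection may depend on $\mathbf X$.

We use three properties of $\psi$.

- **It is orthogonal to polynomials of degree less than $D$** under the standard Gaussian measure. This follows from $u^2+\beta x^2=x^2$.
- **It satisfies $|\psi|\le1$.** Write $\mathrm{He}_D(x)=\mathbb E(x+\mathrm i\gamma)^D$ with $\gamma\sim\mathsf N(0,1)$, and use $|z|^D/\sqrt{D!}\le\beta^{-D/2}e^{\beta|z|^2/2}$.
- **It satisfies $\psi\ge e^{-a\lambda^2/50}$ on $[\kappa_0\lambda/2,\,2\lambda]$.** The zeros of $\mathrm{He}_D$ are at most $2\sqrt D$, so $\mathrm{He}_D(x)\ge\sqrt{D!}$ for $x\ge3\sqrt D$. Since $D\lesssim\Lambda$ and $C_1$ is large, on this interval $\psi\ge\frac12\beta^{D/2}e^{-4\beta\lambda^2}\ge e^{-a\lambda^2/50}$.

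#### Stage I. No large selection can remove the signal

We show that, for all $I\subset L$ and $J\subset R$ of size at least $s/4$,

$$\sum_{k\in I,\,j\in J}1\{h_{kj}>\lambda\}\,G_{kj}\ge\theta s^2.\tag{6}$$

Call $(k,j)\in L\times R$ an *edge* if $h_{kj}>\lambda$. Condition on the records in $R$, and put $t_0=\lceil e^{(1/2+a/20)\lambda^2}\rceil$.

Fix $J_0\subset R$ of size $t_0$, and $k\in L$. By (3) and the Sudakov–Fernique inequality,

$$\mathbb E\max_{j\in J_0}h_{kj}\ge\sqrt{1-2\eta}\,\big(\sqrt{2\log t_0}-C\big)\ge(1+a/50)\lambda.$$

By Gaussian concentration, $k$ has no edge to $J_0$ with probability at most $e^{-c\lambda^2}\le q/100$. These events are independent over $k$, so $s/8$ of them occur with probability at most $e^{-s/8}$. By (5), this survives a union bound over the $N^{t_0}$ sets $J_0$.

Every $J_0$ therefore has at least $|I|/2$ edges to $I$. Averaging over $J_0\subset J$ shows that $I\times J$ contains at least $s^2/(32t_0)$ edges.

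Call an edge *bad* if $g_{kj}\notin[\kappa_0\lambda/2,2\lambda]$. An edge with $g_{kj}<\kappa_0\lambda/2$ satisfies

$$h_{kj}-\tfrac{\kappa_0}2g_{kj}>(1-a/4)\lambda.$$

The left side has variance at most $1-3a/4+C\eta$, and $(1-a/4)^2\ge(1+a/4)(1-3a/4)$. Also $\Pr(g_{kj}>2\lambda)\le e^{-\lambda^2}$. Hence a pair is a bad edge with probability at most $2e^{-(1/2+a/10)\lambda^2}$. Hoeffding's inequality over $k\in L$ bounds the total number of bad edges by $3N^2e^{-(1/2+a/10)\lambda^2}$, except with probability $e^{-2N\theta^2}$.

By the properties of $\psi$, the left side of (6) is at least

$$s^2\Big[\tfrac1{64}e^{-(1/2+0.07a)\lambda^2}-6q^{-2}e^{-(1/2+0.1a)\lambda^2}\Big].$$

Since $q^{-2}\le e^{2\Lambda}$ and $C_1$ is large, this is at least $\theta s^2$.

#### Stage II. False candidates have a small operator norm

Fix a correct list $\ell$ of length $K$, with index set $A\subset[N]$. Put

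$$\mathcal E=\{(k,j)\in([N]\setminus A)^2:Q_\ell(k,j)\ge\alpha\},\qquad\Delta=4Ne^{-\alpha^2K/4}+t+1.$$

By (4) and Chernoff's bound, except with probability $2Ne^{-t}$,

$$\max_j|\{k:(k,j)\in\mathcal E\}|\le\Delta,\qquad|\{k\notin A:(k,k)\notin\mathcal E\}|\le\Delta.\tag{7}$$

Define a matrix indexed by $\mathcal E\times\mathcal E$:

$$\mathcal A(\mathbf G)_{(k,j),(k',j')}=G_{kk'}G_{jj'}\,1\{(k,k')\ne(j,j')\}.$$

We prove that, except with probability $CNe^{-ct}$,

$$\|\mathcal A(\mathbf G)\|_{\rm OP}\le C\sqrt{N(\Delta+t2^K)}\le\theta^2s/8.\tag{8}$$

The second inequality follows from (5) and the choice of $C_2$. Since $K\le\log N$, a union bound then gives (7) and (8) for every correct list.

*Reduction to independent entries.* Let $\mathbf P$ project on the span of $\{x_j,\mathbf B^*y_j:j\in A\}$, which has dimension at most $2K$. Except with probability $Ne^{-ct}$, we have $\|\mathbf Px_j\|_2^2\le t$ for all $j\notin A$.

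Condition on the records in $R\cup A$, and on $(\mathbf Px_k,w_k)$ for $k\in L\setminus A$. This determines all signs used by $Q_\ell$, and hence $\mathcal E$. The rows of $\mathbf G$ indexed by $L\setminus A$ remain independent.

For such a row $k$, any $4t$ or fewer of the variables $g_{kj}$, $j\in R\setminus A$, have a law $\mathsf N(\mu,\mathbf I+\mathbf V)$ with

$$\|\mu\|_2^2+\|\mathbf V\|_{\rm F}\le4t^3/p+4t(\eta+t/p)\le p^{-1/4}/4.$$

If $u$ of the exponents in $\prod_j\psi(\xi_j)^{m_j}$ equal one, this product is orthogonal to polynomials of degree less than $Du$. Lemma 2 with $\tau=p^{-1/8}$ bounds its mean by $2N^{-4u}$. For $u=0$ we use the bound $1$ instead. Multiplying over rows, every monomial of degree at most $4t$ in these entries satisfies

$$\Big|\mathbb E\prod_eG_e^{m_e}\Big|\le\delta^{|\{e:\,m_e=1\}|},\qquad\delta=N^{-3}.\tag{9}$$

For $e\in(L\setminus A)\times(R\setminus A)$, let $\zeta_e$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E(\zeta_e+\delta)=\delta$, and all higher moments of $\zeta_e+\delta$ are at least $1$.

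The polynomial $\mathrm{tr}(\mathcal A\mathcal A^\top)^t$ has degree $4t$ and nonnegative coefficients. By (9), replacing $G_e$ with $\zeta_e+\delta$ can only increase its expectation. Removing $\delta$ then changes the operator norm by at most $5\delta N^2\le1$. Writing $\|\cdot\|_{(t)}=(\mathbb E\|\cdot\|_{\rm OP}^{2t})^{1/(2t)}$, we obtain

$$\|\mathcal A(\mathbf G)\|_{(t)}\lesssim\|\mathcal A(\zeta)\|_{(t)}+1.$$

The decoupling inequality [Vershynin, 2018, Section 6.1] states that

$$\Big\|\sum_{e\ne f}\zeta_e\zeta_f\mathbf C_{ef}\Big\|_{(t)}\le4\Big\|\sum_{e,f}\zeta_e\zeta'_f\mathbf C_{ef}\Big\|_{(t)}$$

for an independent copy $\zeta'$; its proof is unchanged for matrix coefficients. Symmetrization and contraction, applied to $\zeta$ and $\zeta'$ in turn, now give $\|\mathcal A(\zeta)\|_{(t)}\lesssim\|\mathcal B\|_{(t)}$. Here

$$\mathcal B_{(k,j),(k',j')}=\gamma_{kk'}\gamma'_{jj'}\qquad\text{on }\mathcal E\times\mathcal E,$$

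and $\gamma,\gamma'$ are independent standard Gaussian matrices supported on $(L\setminus A)\times(R\setminus A)$.

*The Gaussian matrix.* We use the moment comparison of Haagerup and Thorbjørnsen [1999] and Buchholz [2001], which loses no logarithmic factor.

Partition each of $L\setminus A$ and $R\setminus A$ into at most $2^K$ classes according to the signs of $y_k^\top y_j$, $j\in A$. Cut each class into cells of size $t$, leaving at most one smaller cell. All $k$ in a cell $u$ have the same set $\{j:(k,j)\in\mathcal E\}$. Let $\mathbf P_u$ be the coordinate projection on this set. By (7), the sum of these projections over the cells of either side is at most $(\Delta/t+2^K)\mathbf I$.

For cells $u\subset L$ and $v\subset R$, let $\mathbf A_{uv}$ be the symmetric dilation of $e_ue_v^\top\otimes\mathbf P_u\gamma'\mathbf P_v$. Then

$$\Big\|\sum_{u,v}\mathbf A_{uv}^2\Big\|_{\rm OP}\le\varsigma^2:=\|\gamma'\|_{\rm OP}^2\,(\Delta/t+2^K).$$

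Embed the $(u,v)$ block of $\gamma$ in the off-diagonal corner of a $2t\times2t$ GOE matrix $\mathbf F_{uv}$, independently for each pair. Apart from zero rows and columns, $\mathcal B$ is a submatrix of $\sum_{u,v}\mathbf F_{uv}\otimes\mathbf A_{uv}$. Given $\gamma'$, Wick's formula yields

$$\mathbb E\,\mathrm{tr}\Big(\sum_{u,v}\mathbf F_{uv}\otimes\mathbf A_{uv}\Big)^{2t}=\sum_{\mathcal P}w_{\mathcal P}\;\mathrm{tr}\sum_{\iota\sim\mathcal P}\mathbf A_{\iota_1}\cdots\mathbf A_{\iota_{2t}}.$$

Here $\mathcal P$ ranges over pairings of $[2t]$, and $\iota\sim\mathcal P$ means that paired labels agree. The weights are nonnegative and sum to $\mathbb E\,\mathrm{tr}\,\mathbf F_{uv}^{2t}\le2t(C\sqrt t)^{2t}$.

Each inner sum has operator norm at most $\varsigma^{2t}$. Indeed, it is a product of $2t$ operators. Each is the block column $(\mathbf A_\iota)_\iota$, which opens a pair, or its transpose, which closes one, tensored with the identity on the labels of the other open pairs.

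The dimensions are polynomial in $N$, and $\|\gamma'\|_{(t)}\lesssim\sqrt N$. Hence $\|\mathcal B\|_{(t)}\lesssim\sqrt{N(\Delta+t2^K)}$, and Markov's inequality proves (8).

#### Stage III. The convex program finds correct pairs

This stage adapts the minimum-norm argument from list-decodable regression [Karmalkar et al., 2019]. Consider the iteration with a correct list and $\vartheta=\lambda\omega$. Put

$$S'=\{k\in S\setminus A:(k,k)\in\mathcal E\}.$$

The split is independent of $S$, so w.h.p. each side contains at least $s/3$ elements of $S$. Since $\Delta+K\le s/12$, each side contains at least $s/4$ elements of $S'$.

Let $\mathbf M^*$ be the outer square of the indicator of $\{(k,k):k\in S'\}$. It is feasible, and $\mathbf\Gamma^*=\Gamma(\mathbf M^*)$ is the restriction of $\mathbf G$ to $S'\times S'$. By (6), $\langle\mathbf H,\mathbf\Gamma^*\rangle\ge\theta s^2$.

The image $\mathbf\Gamma$ of an exact minimizer satisfies $\langle\mathbf\Gamma-\theta\mathbf H,\mathbf\Gamma^*-\mathbf\Gamma\rangle\ge0$. Since $\|\mathbf H\|_{\rm F}\le s$,

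$$\langle\mathbf\Gamma,\mathbf\Gamma^*\rangle\ge\theta\langle\mathbf H,\mathbf\Gamma^*\rangle+\|\mathbf\Gamma\|_{\rm F}^2-\theta\langle\mathbf H,\mathbf\Gamma\rangle\ge\tfrac34\theta^2s^2.$$

The computed solution $\mathbf M$ has $\|\Gamma(\mathbf M)-\mathbf\Gamma\|_{\rm F}\le1$, so it satisfies the same bound with a loss of at most $s$.

Let $\mu=\sum_{k\in S'}M_{(k,k),(k,k)}$ be its mass on correct pairs. Using $|M_{ef}|\le(M_{ee}+M_{ff})/2$, we have

$$\langle\Gamma(\mathbf M),\mathbf\Gamma^*\rangle\le\sum_{k,k'\in S'}M_{(k,k),(k',k')}G_{kk'}^2+\|\mathcal A(\mathbf G)\|_{\rm OP}\,\mathrm{tr}\,\mathbf M\le s\mu+\tfrac18\theta^2s^2.$$

Thus $\mu\ge\theta^2s/2$. Each sampled sequence is a correct seed list with probability at least $((\mu-T)/s)^T\ge(\theta^2/4)^T$. The family $\mathcal L$ therefore contains one, except with probability $e^{-N}$. Theorem 3 gives item 2.

#### Stage IV. Exact recovery

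Suppose $q^2s\ge Cp\log N$. Slabs in $\mathbb R^p$ have VC dimension $O(p)$. So w.h.p., for every unit vector $u$,

$$|\{j:|u^\top x_j|\le q/4\}|\le N\big(q/5+C\sqrt{p/N}\big)\le s/2.$$

It follows that the least singular value of $\mathbf X_S$ is at least $q\sqrt s/6$.

Let $\widetilde{\mathbf X}$ have rows $x_{\widetilde\pi(k)}$. By item 2, $\|\widetilde{\mathbf X}-\mathbf X_S\|_{\rm OP}\lesssim\sqrt{Tp}$. The column space of $\widetilde{\mathbf X}$ lies in the span of the columns of $\mathbf X_S$ and $7T$ coordinate vectors. Given $(\mathbf X,\pi^*)$, there are at most $N^{7T}$ such spans. W.h.p., the projection of the noise on each of them has operator norm at most

$$\sigma\big(\sqrt{p+7T}+\sqrt m+\sqrt t\big)\lesssim\sqrt p.$$

The least squares formula gives $\|\widehat{\mathbf B}-\mathbf B^*\|_{\rm OP}\lesssim\sqrt{Tp}/(q\sqrt s)$. If the constant in item 3 is large, replacing $\mathbf B^*$ by $\widehat{\mathbf B}$ changes each score $x_j^\top\mathbf B^*Y_i$ by at most $p/4$. By (2), $\widehat\pi=\pi^*$. ∎

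## 5 PROOF OF THE LOWER BOUND

Write $\mathbf Z=\mathbf\Pi^*\mathbf X$. A function has *level $k$* if each Hermite monomial in its expansion involves exactly $k$ rows. It is *symmetric* if it is invariant under row permutations.

We will construct laws under which $\mathbf Z$ is exactly standard Gaussian, its rows are exchangeable given $\mathbf X$, and

$$\big\|\mathbb E[(\mathsf T_{\sqrt\rho}\,b)(\mathbf Z)\mid\mathbf X]\big\|_{L^2}\le\epsilon^k\|b\|_{L^2},\qquad\epsilon=e^{-c'\Lambda},\tag{10}$$

for every symmetric $b$ of level $k$, where $1\le k\le\log^2N$.

### 5.1 COUNTING INVARIANTS

We first show that (10) suffices. Related low-degree calculations for permutations appear in Li [2025] and Niu et al. [2026].

The marginal of $\mathbf Y$ is standard Gaussian. Also $d\mathbb P/d\mathbb Q\in L^2(\mathbb Q)$, by Jensen's inequality and Mehler's formula. Expand $f$ in an orthonormal basis $\{b\}$ of the permitted functions of $\mathbf Y$, with coefficients depending on $\mathbf X$. Cauchy–Schwarz gives

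$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathrm{Var}_{\mathbb Q}(f)\sum_{b\ne1}\big\|\mathbb E_{\mathbb P}[b(\mathbf Y)\mid\mathbf X]\big\|_{L^2}^2.\tag{11}$$

Given $\mathbf X$, the law of $\mathbf Y$ is invariant under row permutations and right multiplication by orthogonal matrices. Both groups preserve level and Hermite degree. We may thus choose a basis that respects both gradings and in which only invariant functions contribute.

A symmetric function of level $k$ is determined by its component on the first $k$ rows. A function of pure Hermite degree is determined by its leading homogeneous part. Orthogonally invariant polynomials are polynomials in the inner products of the rows. Consequently the contributing degrees are even. At level $k$ and degree $2e$, the number of contributing functions is at most the number of degree-$e$ monomials in $k^2$ variables.

For such a function,

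$$\mathbb E_{\mathbb P}[b(\mathbf Y)\mid\mathbf X]=\rho^e\,\mathbb E[(\mathsf T_{\sqrt\rho}\,b)(\mathbf Z)\mid\mathbf X].$$

By (10), it contributes at most $\rho^{2e}\epsilon^{2k}$ to (11).

- For row degree $c\Lambda$, the sum in (11) is at most $\sum_{1\le k\le c\Lambda}\epsilon^{2k}(1-\rho^2)^{-k^2}$.
- For degree $d\le c\Lambda^2\le\log^2N$, it is at most $\sum_{1\le k\le d}\epsilon^{2k}\binom{k^2+d}d$. Here $\binom{k^2+d}d=\sum_i\binom{k^2}i\binom di\le e^{2k\sqrt d}$.

For small $c$, both sums are at most $\sum_{k\ge1}\epsilon^k\le2\epsilon$. This proves Theorem 1, given (10).

### 5.2 A SMALL SELECTED FRACTION

Suppose $\log(2/q)\ge\Lambda/2$. Take $\mathbf X$ Gaussian and $\pi^*$ an independent uniform injection. A symmetric $b$ of level $k$ is a sum of $\binom sk$ orthogonal copies of one kernel. Its conditional expectation is $\binom sk/\binom Nk$ times the sum of the $\binom Nk$ orthogonal copies on the rows of $\mathbf X$. The squared norm is thus multiplied by $\binom sk/\binom Nk\le q^k$, which gives (10).

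### 5.3 A BIASED SELECTION

Now suppose $\log N/\log p\ge\Lambda/2$. Put $\nu=\lfloor N^{1/12}\rfloor$. We will select

$$\nu^{12}-\nu^{11}\ge N-13N^{11/12}$$

rows and list them in uniformly random order. It suffices to treat this larger sample, since a statistic of its first $s$ rows is a statistic of the whole sample. The idea is to delete rows so that the low-degree moments of the survivors are replaced by fresh random values.

**Gaussian moments.** In this section let $D=\lfloor\log\nu/\log(p+1)\rfloor$, so that $D\gtrsim\Lambda$ and $D=o(\log N)$. Let $\phi(x)\in\mathbb R^r$ list the orthonormal Hermite polynomials of degrees $1,\dots,D$. Then $r\le\nu$, and hypercontractivity gives $\mathbb E\|\phi\|_2^4\le9^Dr^2$.

Theorem 1 of Bonis [2020] implies the following. A normalized sum of $n'$ independent copies of a centered isotropic vector $\phi\in\mathbb R^r$ can be coupled to a standard Gaussian with mean squared distance at most $C\sqrt r\,\mathbb E\|\phi\|_2^4/n'$.

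Call a collection of $\nu^4$ rows a *cell*. We can therefore couple a standard Gaussian cell with $v\sim\mathsf N(0,\mathbf I_r)$ so that

$$\mathbb E\Big\|\nu^{-2}\sum_{x\in\text{cell}}\phi(x)-v\Big\|_2^2\le1/\nu.\tag{12}$$

**One block.** A *block* consists of $\nu^6$ groups of $\nu$ cells. Draw independent standard Gaussians $v^0_{ij}\in\mathbb R^r$ for $i\le\nu^6$ and $j\le\nu$. Let $\xi=\nu^{-7/2}\sum_{i,j}v^0_{ij}$, and let $\xi'$ be an independent copy of $\xi$. Draw independent uniform $J_i\in[\nu]$, and put

$$u=\nu^{-7/2}(\xi'-\xi),\qquad v_{ij}=v^0_{ij}+u-\nu u\,1\{j=J_i\}.$$

Generate the cells independently from their conditional laws given $v_{ij}$ in the coupling (12). Select all cells except $(i,J_i)$.

The design consists of $\nu$ independent blocks and $N-\nu^{12}$ further Gaussian rows, which are not selected.

*The selected rows are exactly Gaussian.* The array $v^0+u$ is obtained from $v^0$ by replacing its overall mean with an independent copy. It is therefore i.i.d. standard Gaussian, has normalized sum $\xi'$, and is independent of the $J_i$. The selected $v_{ij}$ form a subarray of it.

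*The design is nearly Gaussian and nearly independent of $\xi'$.* The arrays $v$ and $v^0$ have the same group means. Condition on these means and on $\xi'$, which fixes $u$. The centered groups are then independent. Each is a standard Gaussian on the mean-zero subspace, shifted by $\mu_J=(u-\nu u1\{j=J\})_j$ with $J$ uniform.

The relative entropy of this mixture from the unshifted law is at most

$$\log\mathbb E_{J,J'}\,e^{\langle\mu_J,\mu_{J'}\rangle}\le\nu^4\|u\|_2^4/8.$$

Here we applied Hoeffding's lemma to the centered variable $\langle\mu_J,\mu_{J'}\rangle=\|u\|_2^2(\nu^2 1\{J=J'\}-\nu)$. Since $\mathbb E\|u\|_2^4\le12r^2\nu^{-14}$, summing over groups gives

$$\mathrm{KL}\big(\mathrm{law}(v,\xi')\,\big\|\,\text{standard Gaussian}\big)\le2\nu^{-2}.\tag{13}$$

By data processing, the whole design has relative entropy at most $2/\nu$ from a Gaussian matrix. Pinsker's inequality gives the total variation claim.

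The squared norm of the mean of any law is at most twice its relative entropy from the standard Gaussian. Hence (13) also gives

$$\mathbb E\big\|\mathbb E[\xi'\mid\mathbf X]\big\|_2^2\le4\nu^{-2}.\tag{14}$$

**Level one.** Let $F$ be the normalized sum, over the selected rows of a block, of a centered function $f_0$ of unit norm. Write $\mathsf T_{\sqrt\rho}f_0=z^\top\phi+f_1$, where $\|z\|_2\le1$ and $\|f_1\|_{L^2}\le\rho^{D/2}$.

The coupling errors of the selected cells are i.i.d. and centered. By (12), the normalized sum of $z^\top\phi$ is within $\nu^{-1/2}$ in $L^2$ of the normalized sum of the selected $z^\top v_{ij}$. That sum is within $\sqrt{2/\nu}$ of $z^\top\xi'$, since only a $1/\nu$ fraction of the array $v^0+u$ is omitted. With (14), we obtain

$$\big\|\mathbb E[\mathsf T_{\sqrt\rho}F\mid\mathbf X]\big\|_{L^2}\le\rho^{D/2}+3\nu^{-1/2}\le\epsilon_0:=2\rho^{D/2}.\tag{15}$$

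The last step uses $\rho^D=N^{-o(1)}$. Also $\epsilon_0\le1$, because $\Lambda\ge C$.

**Higher levels.** Let $b$ be symmetric, of level $k$ and of unit norm. Split it into orthogonal components $b_{\mathbf k}$ according to the numbers $\mathbf k=(k_1,\dots,k_\nu)$ of rows involved from each block. By symmetry, $\|b_{\mathbf k}\|_{L^2}^2$ is the probability that $k$ selected rows, drawn without replacement, have these block counts.

The operator in (10) is a tensor product of contractions, one for each block. By (15), it shrinks $b_{\mathbf k}$ by a factor $\epsilon_0$ for each block with count one. It preserves means within each block, so components that occupy different sets of blocks remain orthogonal. At most $2^k$ components occupy the same set.

Let $\chi$ count the draws that land in an already occupied block. At least $k-2\chi$ blocks have count one. Each draw increases $\chi$ with conditional probability at most $k/\nu$. The square of the left side of (10) is therefore at most

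$$2^k\,\mathbb E\,\epsilon_0^{2(k-2\chi)}\le(2\epsilon_0^2)^k\Big(1+\frac k{\nu\epsilon_0^4}\Big)^k\le(2\epsilon_0)^{2k}.$$

Since $2\epsilon_0\le e^{-c'\Lambda}$ for $\Lambda\ge C$, this proves (10) and Theorem 1. ∎

## 6 CONCLUSION

At constant SNR and stable rank proportional to $p$, selection matrices can be recovered without any matched rows, even when the selection depends on the design. The exponent of the running time has one term for the selected fraction and one for selection bias, and the low-degree lower bound has the same two terms.

The constants in the exponent are large, so Algorithm 2 is a theoretical procedure and we report no experiments. Two questions remain open. One is whether the barrier follows from a standard hardness assumption. The other is how few deletions suffice to create it.
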